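# Overlapping blocks and the rate of subsampling over all bands in a function space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling a function-valued estimator produces a family of curves, from which the shape of a confidence band may be chosen. We ask how accurate the subsampling distribution is over all bands at once, and whether overlap between the blocks matters. In a sample of size $n$, take blocks of length $b$ starting $h\le b$ apart. For the empirical process of i.i.d. continuous real observations, restricted to a central range of quantiles, the expected error has order
$$(b/n)^{1/2}+(h/n)^{1/3}+b^{-1/2}$$
up to logarithmic factors, once $b$ and $n/b$ are large. The best rate is therefore $n^{-1/4}$ with overlapping blocks and only $n^{-1/5}$ with disjoint blocks. The loss appears as undercoverage of the envelope of the central curves. The upper bound comes from a general theorem for geometrically $\beta$-mixing series and nearly additive roots that converge at a polynomial rate to a nondegenerate Gaussian process with polynomial covering numbers. We also apply it to the multivariate empirical process and to the spectral process of a Gaussian ARMA series away from frequency zero.

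*AMS classification:* 62G09; 60G15; 62G30

*Keywords:* Confidence band; Empirical process; Occupation time; Overlapping blocks; Spectral measure; Subsampling

## 1. Introduction

Suppose a function $\theta$ on a set $T$ is estimated from a stationary sample $X_1,\dots,X_n$, and let $J_n$ be the law of the root $n^{1/2}(\hat\theta_n-\theta)$. Politis, Romano and Wolf (1999) showed that the empirical distribution $\hat J$ of the roots recomputed on all blocks of length $b$ estimates $J_n$ consistently, as a law on a function space.

A band of prescribed shape can be calibrated by subsampling one real statistic. The whole law is needed when the shape is chosen after looking at the subsample curves. The relevant error is then $\Delta(\hat J,J_n)$, where
$$\Delta(P,P')=\sup_{l,u}\big|P\{z:l\le z\le u\}-P'\{z:l\le z\le u\}\big|$$
and no regularity is imposed on the functions $l$ and $u$. How large is this error, and is anything lost by keeping only every $h$th block?

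For a real root, overlap affects only constants. The variance of the subsampling distribution is $O(b/n)$ whether $h=1$ or $h$ is proportional to $b$ (Politis and Romano, 1994), and Politis (2021) accordingly recommends the cheaper choice. The comparisons of sliding and disjoint blocks by Zou et al. (2021) and Drees and Neblung (2021) likewise concern asymptotic variances. We show that for bands overlap changes the exponent. The reason is that, as the block slides, its curve moves like a diffusion and crosses the boundary of any band quickly.

The closest earlier work that we know is of three kinds. Shao and Politis (2013) refine the calibration of subsampling bands of fixed shape. Kuelbs and Zinn (2015) obtain uniform limit theorems over sets $\{z\le u\}$ for independent, suitably smoothed curves, under compactness restrictions on the boundaries $u$. Finally, van der Vaart and van Zanten (2005) and Rohde and Strauch (2010) show that occupation measures of finite-dimensional diffusions are more regular than empirical measures of independent variables. Our upper bound is an effect of this last kind in infinite dimensions.

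Section 2 bounds $\Delta$ from above and below for dependent empirical measures. Section 3 derives a general rate for subsampling. Section 4 treats the empirical process, where the bounds are shown to be sharp for i.i.d. data with independent coordinates and long enough blocks. It also gives coverage probabilities for i.i.d. real data. Section 5 treats the spectral process of a Gaussian ARMA series.

## 2. The basic theorem

Throughout, $n\ge3$ and $L=\log n$. The letters $C$ and $\kappa$ denote positive constants that depend only on the model and may change from line to line. We write $x\preceq y$ if $x\le CL^Cy$, and $x\approx y$ if $x\preceq y\preceq x$. Probabilities and expectations are outer where necessary. We assume that norms and moduli of continuity of our random functions are measurable, as they are in the applications.

Let $\|\cdot\|$ be the norm of $\ell^\infty(T)$. A *band* $B=\{z:l\le z\le u\}$ is given by functions $l,u:T\to[-\infty,\infty]$. For real $\delta$ put
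$$\phi_B(z)=\sup_{x\in T}\max\{z(x)-u(x),\,l(x)-z(x)\},\qquad B^\delta=\{\phi_B\le\delta\}.$$
A *rectangle* is a band that constrains only finitely many coordinates.

**Condition G.** $Z$ is a centered Gaussian process on $T$ with $\operatorname{var}Z(x)\ge\sigma^2>0$. For some $r\ge2$ and all $0<\delta\le1$, the set $T$ is covered by $C\delta^{-r}\log^C(e/\delta)$ balls of radius $\delta$ in the semimetric $d_Z(x,y)=\{E[Z(x)-Z(y)]^2\}^{1/2}$.

We take $Z$ with bounded, uniformly $d_Z$-continuous paths and denote its law by $J$. Processes of Brownian type have $r=2$. Let $\mathcal K_\varepsilon$ be the set of $z$ such that
$$\|z\|\le C_0L^{1/2}+\varepsilon,\qquad |z(x)-z(y)|\le C_0L^{1/2}[d_Z(x,y)+1/n]+2\varepsilon\quad(x,y\in T).$$
By Dudley's entropy bound and Borell's inequality, applied at dyadic scales, we can fix $C_0$ so that $J(\mathcal K_0)\ge1-1/n$. See Bogachev (1998) for the standard Gaussian facts used here.

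**Theorem 2.1.** *Assume Condition G. Let $Y_i$, $i\in\mathbb Z$, be random functions adapted to a filtration $(\mathcal G_i)$, and let $\hat P$ be the empirical measure of $Y_1,\dots,Y_M$, where $M\le n$. Let $q\ge1$ be an integer and let $\varepsilon\ge1/n$. Suppose there are events $E_i\in\mathcal G_i$ with $\operatorname{pr}(E_i^c)\le\varepsilon$ on which, for each rectangle $R$ and each $\delta\ge\varepsilon$, almost surely,*

(a) $Y_i\in\mathcal K_\varepsilon$;

(b) $|\operatorname{pr}(Y_{i+m}\in R\mid\mathcal G_i)-J(R)|\le\varepsilon$ *for* $m\ge q$;

(c) $\sum_{m=1}^q\operatorname{pr}(Y_{i+m}\in R^\delta\setminus R\mid\mathcal G_i)\le Cq\delta$.

*Then*
$$E\Delta(\hat P,J)\preceq(q/M)^{1/r}+M^{-1/(r+1)}+\varepsilon .$$

**Remark 2.1.** The array contains about $K=M/q$ nearly independent curves. From these alone one gets $K^{-1/(r+1)}$, the rate familiar from large classes of sets (Dudley, 1982). Under (c), the intermediate curves can improve this to $K^{-1/r}$.

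We first need an anti-concentration inequality of the type due to Nazarov (2003) and Chernozhukov et al. (2014). We prove it because the boundaries here are arbitrary.

**Lemma 2.1.** *Assume Condition G and let $\Gamma=\sigma^{-2}E\|Z\|$.*

(i) *$J(B^\delta\setminus B)\le\Gamma\delta$ for every band $B$ and every $\delta>0$.*

(ii) *If $P$ and $P'$ can be coupled so that the distance exceeds $\varepsilon$ with probability at most $p$, then $|\Delta(P,J)-\Delta(P',J)|\le\Gamma\varepsilon+p$.*

**Proof.** For a rectangle, write $\phi_B(Z)=\phi(\zeta)=\max_j(\langle a_j,\zeta\rangle-v_j)$. Here $\zeta$ is a standard normal vector, $|a_j|\ge\sigma$, and the affine functions are distinct. Let
$$\phi_\lambda=\lambda^{-1}\log\sum_j\exp\{\lambda(\langle a_j,\zeta\rangle-v_j)\},\qquad \psi(t)=\min(t^+,\delta).$$
The Laplacian of the convex function $\phi_\lambda$ is nonnegative, so Gaussian integration by parts gives
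$$E\big[I(0<\phi_\lambda<\delta)\,|\nabla\phi_\lambda|^2\big]\le E\big[\psi(\phi_\lambda)\langle\zeta,\nabla\phi_\lambda\rangle\big]\le\delta E\|Z\|.$$
The last step holds because $\nabla\phi_\lambda$ is a convex combination of the $a_j$. As $\lambda\to\infty$, this gradient converges almost surely to one of the $a_j$. Fatou's lemma gives $\operatorname{pr}(0<\phi<\delta)\le\Gamma\delta$.

For a general band, take countable dense subsets of the graphs of $l$ and $u$. They express $\phi_B(Z)$ as an increasing limit of such maxima, and Fatou's lemma applies again. Letting $\delta'\downarrow\delta$ gives (i). Part (ii) follows from (i) and $P'(B^{-\varepsilon})-p\le P(B)\le P'(B^\varepsilon)+p$. $\square$

**Proof of Theorem 2.1.** Put $\rho_j=2^{-j}$. Let $\rho_*=\rho_{j_*}$ be the smallest of these numbers that is at least
$$(q/M)^{1/r}+M^{-1/(r+1)}+\varepsilon+2C_0L^{1/2}/n .$$
We may assume that this sum is below $1/2$. We must show $E\Delta(\hat P,J)\preceq\rho_*$.

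*Step 1: grouping.* Let group $k$ consist of the $i$ with $(k-1)q<i\le\min(kq,M)$, for $1\le k\le\lceil M/q\rceil$. Put $\mathcal H_k=\mathcal G_{(k-2)q}$ and
$$O_k(A)=\sum_{i\in\text{group }k}I(Y_i\in A)\,I(E_i\cap E_{(k-2)q}),$$
$$\mu(A)=M^{-1}\sum_kO_k(A),\qquad \nu(A)=M^{-1}\sum_kE[O_k(A)\mid\mathcal H_k].$$
The measure $\mu$ is carried by $\mathcal K_\varepsilon$, and $E\sup_B|\hat P(B)-\mu(B)|\le2\varepsilon$. By (b), a single random variable with mean at most $3\varepsilon$ bounds $|\nu(R)-J(R)|$ for each rectangle $R$. Only finitely many rectangles will be used.

*Step 2: approximation by rectangles.* Truncate $l$ and $u$ at $\pm(C_0L^{1/2}+2)$. This leaves $\mu(B)$ unchanged and changes $J(B)$ by at most $1/n$.

For $0\le j\le j_*$, take a net of radius $\rho_j/(2C_0L^{1/2})$ in $T$, and let $\pi_j$ map each point to a nearest point of the net. Then $\|z-z\circ\pi_j\|\le3\rho_j$ on $\mathcal K_\varepsilon$. Define a rectangle $R_j$ as follows. Its upper and lower limits at a net point $y$ are $\inf u$ and $\sup l$ over $\pi_j^{-1}(y)$, rounded to multiples of $\rho_j$. Then
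$$|\phi_B-\phi_{R_j}|\le4\rho_j\quad\text{on }\mathcal K_\varepsilon. \tag{2.1}$$
As $B$ varies, the logarithm of the number of possible $R_j$ is $\preceq\rho_j^{-r}$.

Put $R_j^\pm=R_j^{\pm4\rho_j}$. Within $\mathcal K_\varepsilon$ we have $B^{-8\rho_j}\subset R_j^-\subset B\subset R_j^+\subset B^{8\rho_j}$. By Step 1 and Lemma 2.1, it remains to prove
$$E\max_{B,\pm}|(\mu-\nu)(R_{j_*}^\pm)|\preceq\rho_*. \tag{2.2}$$

*Step 3: time spent near a boundary.* Fix $B$, a sign and $j\ge1$, and let $D_k=O_k(R_j^\pm)-O_k(R_{j-1}^\pm)$. By (2.1), $|D_k|\le O_k(A)$, where $A=R_j^{20\rho_j}\setminus R_j^{-21\rho_j}$. By (b) and Lemma 2.1, $E[O_k(A)\mid\mathcal H_k]\le Cq\rho_j$.

We now use the argument of Khas'minskii (1959). Bound $O_k(A)^p$ by $p!$ times the sum of the products of indicators over $i_1\le\dots\le i_p$, and condition on $\mathcal G_{i_{p-1}}$. Each product vanishes off $E_{i_{p-1}}$. On that event, (c) bounds the conditional sum over $i_p$ by $v_j=C(1+q\rho_j)$. Repeating this step gives
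$$E[|D_k|^p\mid\mathcal H_k]\le p!\,v_j^{p-1}Cq\rho_j .$$
The same bound is trivial for $j=0$ with $D_k=O_k(R_0^\pm)$. Consequently, for $|\lambda|\le1/(2v_j)$,
$$E\big[\exp\{\lambda(D_k-E[D_k\mid\mathcal H_k])\}\bigm|\mathcal H_k\big]\le\exp(C\lambda^2v_jq\rho_j). \tag{2.3}$$

*Step 4: chaining.* Since $D_k$ is $\mathcal H_{k+2}$-measurable, (2.3) can be iterated along even $k$ and along odd $k$. The number of pairs $(R_j^\pm,R_{j-1}^\pm)$ is at most $e^{H_j}$, with $1\le H_j\preceq\rho_j^{-r}$. The usual bound for a maximum in terms of moment generating functions yields
$$E\max\Big|M^{-1}\sum_k(D_k-E[D_k\mid\mathcal H_k])\Big|\le C\Big\{\Big(\frac{\rho_jv_jH_j}{M}\Big)^{1/2}+\frac{v_jH_j}{M}\Big\}.$$
Let $\vartheta(\rho)=(1+q\rho)\rho^{-r}/M$. The right side is $\preceq\{\rho_j\vartheta(\rho_j)\}^{1/2}+\vartheta(\rho_j)$. Since $r\ge2$, both $\vartheta(\rho)$ and $\rho\vartheta(\rho)$ are nonincreasing. Also $\vartheta(\rho_*)\le2\rho_*$. Each of the $j_*+1\le CL$ levels therefore contributes $\preceq\rho_*$, which proves (2.2). $\square$

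The term $M^{-1/(r+1)}$ cannot be avoided when a path is unlikely to be near its maximum at a prescribed point.

**Condition P.** There is a set $T_0\subset T$ such that the support of $J$ contains a nonzero function vanishing outside $T_0$. Moreover, uniformly for $x\in T_0$, $\delta>0$ and bounded $c>0$,
$$\operatorname{pr}\{\|Z\|\le c,\ Z(x)>c-\delta\}\le C\delta^{r+1}.$$

**Theorem 2.2.** *Assume Conditions G and P. Let $Z_1,\dots,Z_M$ each have law $J$, with an arbitrary joint distribution. Fix $c>0$. For $0\le\varepsilon\le1$ put $w_\varepsilon(x)=\max\{|Z_i(x)|:\|Z_i\|\le c+\varepsilon\}$, with $\max\emptyset=0$. Then*
$$EJ\{z:|z|\le w_\varepsilon\}\le J\{\|z\|\le c\}-\kappa M^{-1/(r+1)}+C\varepsilon. \tag{2.4}$$
*In particular, their empirical measure $\hat P$ satisfies $E\Delta(\hat P,J)\ge\kappa M^{-1/(r+1)}$.*

**Proof.** The function
$$H(t)=\operatorname{pr}\{|Z|\le c\text{ off }T_0,\ |Z|\le t\text{ on }T_0\}$$
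is positive and log-concave for $t>0$. The support of $J$ is a linear space, so Condition P gives $H(c+2)>H(c)$. Concavity of $\log H$ then implies
$$\operatorname{pr}\{\|Z\|\le c,\ \sup\nolimits_{T_0}|Z|>c-\delta\}=H(c)-H(c-\delta)\ge\kappa\delta,\qquad0<\delta\le1. \tag{2.5}$$

Take $\delta=\kappa_1M^{-1/(r+1)}$ with $\kappa_1$ small. By Lemma 2.1, (2.4) is trivial if $\varepsilon>\delta$, so let $\varepsilon\le\delta$. Take $Z$ independent of the $Z_i$. On the event in (2.5), choose $x^*$ from a countable dense subset of $T_0$ with $|Z(x^*)|>c-\delta$. Given $Z$, Condition P and a union bound show that $w_\varepsilon(x^*)>c-\delta$ has probability at most $CM(2\delta)^{r+1}\le1/2$.

Hence, with probability at least $\kappa\delta/2$, the curve $Z$ lies in $\{\|z\|\le c\}$ but not in $\{|z|\le w_\varepsilon\}$. The latter band is contained in $\{\|z\|\le c+\varepsilon\}$, so (2.4) follows from Lemma 2.1. When $\varepsilon=0$ the two bands have the same $\hat P$-measure, which gives the last assertion. $\square$

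## 3. A general theorem on subsampling

Let $\{X_t\}$ be stationary with values in a Polish space. Let $\beta(g)$ be the expected total variation distance between the law of $(X_t)_{t\ge g}$ and its conditional law given $(X_t)_{t\le0}$. The series is *geometrically $\beta$-mixing* if $\beta(g)\le Ce^{-\kappa g}$.

Let $\hat\theta_m$ be an estimator of $\theta\in\ell^\infty(T)$, and let $J_m$ be the law of $U_m=m^{1/2}(\hat\theta_m-\theta)$. Put
$$S(s,t)=(t-s)[\hat\theta_{t-s}(X_{s+1},\dots,X_t)-\theta],\qquad S(s,s)=0.$$
From now on $1\le h\le b\le n/2$ and $M=\lfloor(n-b)/h\rfloor+1$, so that $n/(2h)\le M\le n/h$. The root on the $i$th block is
$$Y_i=b^{-1/2}S((i-1)h,(i-1)h+b).$$
Let $\tilde J$ be the empirical measure of $Y_1,\dots,Y_M$. The subsampling distribution $\hat J$ is obtained by centering at $\hat\theta_n$ instead of $\theta$. It is the empirical measure of the curves $Y_i-(b/n)^{1/2}U_n$.

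Our first assumption attaches a rate to the weak convergence assumed by Politis et al. (1999). The second says that the root is nearly additive.

**Assumption A.** There are $\gamma\in(0,1/2]$ and a process $Z$ satisfying Condition G such that, for every $m$, the sample can be coupled with $Z$ so that $\operatorname{pr}\{\|U_m-Z\|>e_m\}\le e_m$, where $e_m=Cm^{-\gamma}\log^C(em)$.

**Assumption B.** For $0\le s\le t\le n$, outside an event of probability at most $Cn^{-4}$,
$$\|S(0,t)-S(0,s)-S(s,t)\|+\|S(0,1)\|\le CL^C.$$

**Proposition 3.1.** *If $\{X_t\}$ is geometrically $\beta$-mixing and Assumptions A and B hold, then*
$$E\Delta(\tilde J,J)\preceq(b/n)^{1/r}+(h/n)^{1/(r+1)}+b^{-\gamma}.$$

**Proof.** We apply Theorem 2.1 with $q=\lceil2b/h\rceil$ and $\varepsilon=CL^Cb^{-\gamma}$, where $C$ is large. Let $t_i=(i-1)h+b$ and $\mathcal G_i=\sigma(X_t:t\le t_i)$. Choose an integer $g\le CL$ with $\beta(g)\le n^{-2}$. We may assume $b\ge2g$, since otherwise the bound is trivial.

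Consider $m\le q$ with $mh>2g$. Cut block $i+m$ at the times $t_i$ and $t_i+g$, where these fall inside it. The last piece has length $\ell=\min(b,mh-g)\ge mh/3$. Apply Assumption B to the two cuts, and repeatedly to the middle piece. This gives
$$\|Y_{i+m}-y-(\ell/b)^{1/2}U'\|\le\varepsilon_0,\qquad\varepsilon_0\preceq b^{-1/2}, \tag{3.1}$$
where $y$ is $\mathcal G_i$-measurable and $U'$ is the root on the last piece. Inequality (3.1) holds for all such $m$ outside an event $N_i$ of probability at most $Cqgn^{-4}\le Cn^{-2}$.

Let $E_i$ be the event that

- $Y_i\in\mathcal K_\varepsilon$;
- $\operatorname{pr}(N_i\mid\mathcal G_i)\le1/n$;
- the conditional law of $(X_t)_{t>t_i+g}$ given $\mathcal G_i$ is within $1/n$ of its unconditional law in total variation.

By Assumption A and Markov's inequality, $\operatorname{pr}(E_i^c)\le e_b+C/n\le\varepsilon$. Condition (a) holds by definition. If $m\ge q$, block $i+m$ begins after $t_i+g$. Lemma 2.1 gives $\Delta(J_b,J)\le(\Gamma+1)e_b$, so (b) holds.

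For (c), the terms with $mh\le2g$ contribute at most $2g/h\le q\varepsilon$. For the other terms, (3.1), Assumption A and Lemma 2.1 give, on $E_i$,
$$\operatorname{pr}(Y_{i+m}\in R^\delta\setminus R\mid\mathcal G_i)\le\Gamma(\delta+2\varepsilon_0)(b/\ell)^{1/2}+(2\Gamma+1)e_\ell+2/n .$$
Since $\ell\ge mh/3$, summation over $m\le q$ gives $\sum(b/\ell)^{1/2}\le Cq$ and $\sum e_\ell\preceq qb^{-\gamma}$. This proves (c). Finally, $q/M\le6b/n$. $\square$

**Theorem 3.1.** *Under the assumptions of Proposition 3.1,*
$$E\Delta(\hat J,J_n)\preceq(b/n)^{1/r}+(h/n)^{1/(r+1)}+b^{-\gamma}.$$
*If Condition P also holds, then*
$$E\Delta(\hat J,J_n)\ge\kappa(h/n)^{1/(r+1)}-C\{(b/n)^{1/2}+e_b\}. \tag{3.2}$$

**Proof.** By Lemma 2.1, $|\Delta(\hat J,J_n)-\Delta(\tilde J,J)|$ is at most $\min\{1,\Gamma(b/n)^{1/2}\|U_n\|\}+(\Gamma+1)e_n$. Assumption A therefore gives
$$E|\Delta(\hat J,J_n)-\Delta(\tilde J,J)|\le C\{(b/n)^{1/2}+e_b\}. \tag{3.3}$$
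The upper bound follows from Proposition 3.1.

For the lower bound, couple each $Y_i$ with a curve $Z_i$ of law $J$ as in Assumption A. Let $\hat P$ be the empirical measure of the $Z_i$. Lemma 2.1 gives $E|\Delta(\tilde J,J)-\Delta(\hat P,J)|\le(\Gamma+1)e_b$. Now apply Theorem 2.2, which holds for any joint law of the $Z_i$. $\square$

## 4. Subsampling the empirical process

Let $X_t$ take values in $\mathbb R^d$ and have continuous marginals. After a coordinatewise transformation we may take the marginals to be uniform. The parameter is the distribution function $F$ of $X_t$ on $T=[a,1-a]^d$, where $0<a<1/2$, and $\hat\theta_m$ is the empirical distribution function. The limit $Z$ has covariance
$$\Sigma(x,y)=\sum_{t\in\mathbb Z}\operatorname{cov}[I(X_0\le x),I(X_t\le y)].$$

**Theorem 4.1.** (i) *If $\{X_t\}$ is geometrically $\beta$-mixing and $\inf_T\Sigma(x,x)>0$, there is $\gamma\in(0,1/2]$ such that*
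$$E\Delta(\hat J,J_n)\preceq(b/n)^{1/(2d)}+(h/n)^{1/(2d+1)}+b^{-\gamma}.$$

(ii) *If the $X_t$ are i.i.d. with independent coordinates, there is $b_0$ such that, for $b_0\le b\le n/b_0$,*
$$(b/n)^{1/(2d)}+(h/n)^{1/(2d+1)}\preceq E\Delta(\hat J,J_n)+b^{-\gamma}.$$

(iii) *If the $X_t$ are i.i.d. and $d=1$, then, for $b_0\le b\le n/b_0$,*
$$E\Delta(\hat J,J_n)\approx(b/n)^{1/2}+(h/n)^{1/3}+b^{-1/2}.$$

**Remark 4.1.** Ignore logarithms. In (iii) the optimal rate is $n^{-1/4}$, attained at $b=n^{1/2}$ and $h\le n^{1/4}$. If $h$ is proportional to $b$, the optimal rate is $n^{-1/5}$, attained at $b=n^{2/5}$. To bring the middle term down to the first one needs $(n/b)^{3/2}$ blocks. In (ii), take $b=n^\tau$ with $\tau<1$ close to 1. The rate is then $(b/n)^{1/(2d)}$ for $h=1$ and $(b/n)^{1/(2d+1)}$ for $h=b$. We do not determine the logarithmic factors, nor the best $\gamma$ outside case (iii).

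**Remark 4.2.** The restriction $a>0$ is needed. Take i.i.d. uniform data, $T=[0,1]$ and $b=o(n)$. The band $\{z(1/n)\le0\}$ has $J_n$-measure tending to $2/e$. Its $\hat J$-measure tends to 1, because the expected fraction of blocks with an observation below $1/n$ is at most $b/n$. Kuelbs and Zinn (2015) discuss a related degeneracy of tied-down processes.

**Remark 4.3.** No polynomial rate is possible in the bounded-Lipschitz metric used by Politis et al. (1999). In case (iii), any ball of radius $\delta$ has $J$-measure at most $C\exp(-\kappa/\delta^2)$. Balls of radius $\kappa L^{-1/2}$ around $n$ atoms thus carry at most half of $J$. So $\hat J$ is at distance at least $\kappa L^{-1/2}$ from $J$ in that metric.

We use two results of Komlós, Major and Tusnády (1975), referred to as KMT. The uniform empirical process of $m$ observations can be coupled with a Brownian bridge so that their uniform distance exceeds $m^{-1/2}(C\log m+t)$ with probability at most $Ce^{-\kappa t}$. The same holds, with a Brownian motion, for the first $m$ partial sums of independent centered unit exponentials divided by $m^{1/2}$.

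**Proof of Theorem 4.1.** *Step 1: the upper bounds.* Assumption B is trivial. If a set $D$ has probability $p$, then $|\operatorname{cov}[I_D(X_0),I_D(X_t)]|\le\min\{p,Ce^{-\kappa|t|}\}$. Hence
$$\operatorname{var}\sum_{t\le\ell}I_D(X_t)\le C\ell p\log(e/p). \tag{4.1}$$
It follows that $d_Z(x,y)^2\le C|x-y|\log(C/|x-y|)$, so Condition G holds with $r=2d$. In case (iii), KMT gives Assumption A with $\gamma=1/2$.

In case (i), Assumption A follows from a standard blocking argument, in which $\preceq$ refers to powers of $\log m$. Split the sample into blocks of length $\ell=\lceil m^{1/8}\rceil$ separated by gaps of length $g=\lceil C\log m\rceil$. By the coupling of Berbee (1979), $k$ stretches separated by at least $g$ can be replaced by independent copies outside an event of probability $k\beta(g)$. Do this for the blocks, and separately for the gaps. Let $U'$ be $m^{-1/2}$ times the sum of the independent centered block sums.

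Let $\pi$ round to the grid of mesh $1/N$, where $N=\lceil m^{1/(40d)}\rceil$. This grid has $p\le Cm^{1/40}$ points. On the finer grid of mesh $1/m$, apply Hoeffding's inequality to the gaps, and Bernstein's inequality with (4.1) to the increments of $U'$. Between points of the finer grid use monotonicity. Together with the modulus of continuity of $Z$, this gives
$$\|U_m-U'\circ\pi\|+\|Z-Z\circ\pi\|\preceq m^{-1/16}+N^{-1/2}$$
outside an event of probability $C/m$.

It remains to couple two $p$-vectors. By Yurinskii's theorem (Pollard, 2002, Chapter 10), a sum of independent centered $p$-vectors $\xi_i$ can be coupled with a normal vector of the same covariance so that the distance exceeds $3\delta$ with probability at most $C\Theta(1+|\log\Theta|)$, where $\Theta=p\delta^{-3}\sum E|\xi_i|^3$. For $U'$ and $\delta=m^{-1/24}$,
$$\Theta\le p^{5/2}\delta^{-3}\ell^2m^{-1/2}\le Cm^{-1/16}.$$
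The covariance matrix $\Sigma'$ of $U'$ differs from $\Sigma$ by $O(g/\ell)$ in each entry. The two normal vectors can thus be coupled with mean squared distance
$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{HS}^2\le\|\Sigma-\Sigma'\|_{\rm trace}\le Cp^{3/2}g/\ell .$$
All these errors are bounded by negative powers of $m$. So Assumption A holds, and Theorem 3.1 gives the upper bounds.

For the rest of the proof the $X_t$ are i.i.d. uniform on the cube.

*Step 2: Condition P.* Let $T_0=[a+s_0,1-a-s_0]^d$, with $s_0>0$ small. A smooth bump supported in $T_0$ lies in the Cameron–Martin space, and hence in the support of $J$.

Fix $x\in T_0$ and consider the $2d$ segments of length $s_0$ that start at $x$ and are parallel to the axes. Along a segment in direction $j$, subtract from $Z$ its linear interpolation between the endpoints. The remainder is a Brownian bridge with variance parameter $v\ge s_0a^{d-1}$. Its values are white noise integrals of functions
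$$w\mapsto\psi(w_j)\prod_{k\ne j}I(w_k\le x_k),$$
where $\psi$ has integral zero and is supported on the projection of the segment. Such a function is orthogonal to every function that is constant in $w_j$ on that projection. Therefore the $2d$ bridges are independent of each other and of the values of $Z$ at the $2d+1$ endpoints.

A bridge from $z_0\le c$ to $z_1\le c$ stays below $c$ with probability $1-\exp\{-2(c-z_0)(c-z_1)/v\}$. This is at most $4c\delta/v$ when $z_0>c-\delta$ and $|z_1|\le c$. Since $Z(x)$ has a bounded density, Condition P holds with $r=2d$.

*Step 3: the term $(b/n)^{1/2}$.* Fix $x\in T$. Put $\psi(y)=\exp(-y^2)$, $y_i=Y_i(x)$ and $\bar\psi=M^{-1}\sum\psi(y_i)$. The covariance of $\psi(y_i)$ and $\psi(y_j)$ equals the variance of the conditional mean of either one given their shared observations. It is thus nonnegative. By the central limit theorem, it is at least $\kappa$ when half or more of the observations are shared and $b$ is large. So $\operatorname{var}\bar\psi\ge\kappa b/n$.

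The fourth central moment of $\bar\psi$ is at most $C(b/n)^2$, since disjoint blocks are independent. Hölder's inequality then gives $E|\bar\psi-t|\ge\kappa(b/n)^{1/2}$ for every constant $t$.

With $v=(b/n)^{1/2}U_n(x)$,
$$\int\psi(z(x))\,\hat J(dz)=\bar\psi-vM^{-1}\sum\psi'(y_i)+O(v^2).$$
Here $Ev^2\le b/n$. The average of the $\psi'(y_i)$ has variance $O(b/n)$, and its mean tends to 0 as $b\to\infty$. So, if $b_0$ is large, the last two terms are in absolute mean an arbitrarily small multiple of $(b/n)^{1/2}$. Since $\psi$ is a mixture of indicators of intervals,
$$E\Delta(\hat J,J_n)\ge\kappa(b/n)^{1/2}. \tag{4.2}$$
Combining this with (3.2) and (3.3) gives
$$(h/n)^{1/(2d+1)}+E\Delta(\tilde J,J)\le C\{E\Delta(\hat J,J_n)+e_b\}. \tag{4.3}$$

*Step 4: the term $b^{-1/2}$.* Under $\hat J$, the value $z(x)$ lies in a translate of $b^{-1/2}\mathbb Z$. So some subinterval of $[-1,1]$ of length $b^{-1/2}/2$ has no mass. By the Berry–Esseen theorem, its mass under $J_n$ is at least $\kappa b^{-1/2}-Cn^{-1/2}$. With (4.2) and (4.3), this proves (iii).

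*Step 5: the term $(b/n)^{1/(2d)}$.* We claim that, for $x\in T_0$ and $Lb^{-1/2}\le\delta\le1$,
$$\operatorname{pr}\{\|Y_i\|\le1\text{ and }|Y_i(x)|>1-\delta\text{ for some }i\le M\}\preceq(n/b)\delta^{2d}. \tag{4.4}$$
Granting this, take $\delta=(b/n)^{1/(2d)}/(CL^C)$, so that the bound in (4.4) is at most $1/2$. If $\delta\ge Lb^{-1/2}$, the proof of Theorem 2.2, with $Y_i$ in place of $Z_i$, gives $E\Delta(\tilde J,J)\ge\kappa\delta$. Otherwise $(b/n)^{1/(2d)}\preceq b^{-1/2}$. In both cases (ii) follows from (4.3).

To prove (4.4), divide the blocks into $\preceq n/b$ clusters, within each of which the starting points differ by at most $b/L^3$. Two blocks in one cluster differ in at most $2b/L^3$ observations. Let $y$ lie at distance $s_0t$ from $x$ on one of the segments of Step 2. By Bernstein's inequality and monotonicity, the increments $Y_i(y)-Y_i(x)$ within a cluster differ by at most $C(\delta+t^{1/2}/L)$, for all $t\in[0,1]$, outside an event of probability $Cn^{-d}\le C\delta^{2d}$.

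It therefore suffices to show, for a single block $Y$ and either sign, that the event
$$\pm[Y(y)-Y(x)]\le C(\delta+t^{1/2}/L)\quad\text{on all }2d\text{ segments} \tag{4.5}$$
has probability $\preceq\delta^{2d}$.

Cut the cube by the hyperplanes $w_j=x_j$ and $w_j=x_j\pm s_0$, and condition on the cell of each observation. All coordinates of all observations are then independent and uniform on their intervals. On each segment, $Y(y)-Y(x)$ is a linear function of $t$ plus or minus $(N/b)^{1/2}$ times a uniform empirical process of $N$ observations. These $2d$ processes are conditionally independent, because no coordinate of any observation enters two of them.

Outside an event of probability $C\delta^{2d}$, each $N$ is at least $\kappa b$ and each slope is at most $CL^{1/2}$. By KMT, with another exception of that size, the empirical processes are within $C\delta$ of independent bridges $W(t)-tW(1)$ with $|W(1)|\le CL^{1/2}$. Thus (4.5) forces $2d$ independent Brownian motions to satisfy
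$$W(t)\le C_1(\delta+t^{1/2}/L),\qquad0\le t\le L^{-3}. \tag{4.6}$$

Put $k(t)=C_1\{(t+\delta^2)^{1/2}-\delta\}/L$. Then (4.6) implies $W-k\le2C_1\delta$ on $[0,L^{-3}]$, and $\int_0^1k'^2\le C/L$. Apply the Cameron–Martin formula and Hölder's inequality with exponent $L$. The probability of (4.6) is at most
$$\exp\Big\{\frac L2\int_0^1k'^2\Big\}\operatorname{pr}\Big\{\max_{t\le L^{-3}}W(t)\le2C_1\delta\Big\}^{1-1/L}\le C(\delta L^{3/2})^{1-1/L}\preceq\delta,$$
because $\delta^{-1/L}\le e$. This proves (4.4). $\square$

We now pass from $\Delta$ to coverage probabilities. Let the $X_t$ be i.i.d. and real, with continuous distribution function $F$. Let $\hat F_n$ and $\hat F_{b,i}$ be the empirical distribution functions of the sample and of the $i$th block. For $t\in T$, let $\xi(t)$ be the $\lceil nt\rceil$th order statistic, and put
$$V(t)=n^{1/2}(\hat F_n-F)(\xi(t)),\qquad V_i(t)=b^{1/2}(\hat F_{b,i}-\hat F_n)(\xi(t)).$$
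A band $\hat B$ computed from $V_1,\dots,V_M$ gives the confidence region $\{F:V\in\hat B\}$. One natural rule is the *envelope of level $p$*, in the spirit of the functional boxplot of Sun and Genton (2011). It keeps the $\lceil pM\rceil$ curves $V_i$ of smallest norm, breaking ties by index, and takes their pointwise minimum and maximum.

**Corollary 4.1.** *In this setting, let $\hat B$ be any band computed from $V_1,\dots,V_M$, and let $\hat p$ be the fraction of these curves that it contains. Then*
$$|\operatorname{pr}(V\in\hat B)-E\hat p|\preceq(b/n)^{1/2}+(h/n)^{1/3}+b^{-1/2},$$
*with constants that do not depend on the rule. For the envelope of fixed level $p\in(0,1)$,*
$$\operatorname{pr}(V\in\hat B)\le p-\kappa(h/n)^{1/3}+CL\{(b/n)^{1/2}+b^{-1/2}\}.$$

So for $b=\lfloor n^{1/2}\rfloor$, up to logarithms, the envelope undercovers by $n^{-1/6}$ with disjoint blocks and by at most $n^{-1/4}$ with all blocks.

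**Proof.** Take $F$ uniform and put $\varepsilon=CL\{(b/n)^{1/2}+b^{-1/2}\}$. We may assume $\varepsilon$ small, and we have $\varepsilon\ge CLn^{-1/4}$. Couple each $Y_i$ with a bridge $Z_i$ on $[0,1]$ by KMT, and do the same for $U_n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_{[0,1]}|U_n|\le CL^{1/2}$ and $\sup_T|\xi(t)-t|\le C(L/n)^{1/2}$ outside an event of probability $C/n$. By the Brownian modulus of continuity, again outside an event of probability $C/n$,
$$\|V-U_n\|\le\varepsilon,\qquad\max_i\|V_i-Y_i\|\le\varepsilon,\qquad\max_i\|V_i-Z_i\|\le\varepsilon. \tag{4.7}$$
By Lemma 2.1, the law $P_V$ of $V$ satisfies $\Delta(P_V,J)\le C\varepsilon$.

The $V_i$ are functions of the ranks, and $V$ is a function of the order statistics. They are therefore independent, and $\operatorname{pr}(V\in\hat B)=EP_V(\hat B)$. The first assertion now follows from (4.7), Lemma 2.1 and Proposition 3.1.

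For the second, choose $c$ with $J\{\|z\|\le c\}=p$. Log-concavity gives $J\{\|z\|\le c+t\}\ge p+\kappa t$ for $0\le t\le1$. Apply Hoeffding's inequality to alternate groups of $\lceil b/h\rceil$ blocks. Outside an event of probability $C/n$, at least a fraction $p$ of the $Y_i$ then have norm at most $c+C\varepsilon$. By (4.7), each retained curve has $\|Z_i\|\le c+C'\varepsilon$, and so $\hat B\subset\{|z|\le w_{C'\varepsilon}+\varepsilon\}$. Now use (2.4) and Lemma 2.1. $\square$

## 5. Subsampling the spectral measure

The same effect occurs for a root that is not an average. Let $\{X_t\}$ be a causal and invertible Gaussian ARMA series with mean zero and spectral density $f$. The parameter is $F(\lambda)=\int_0^\lambda f$ on $T=[a,\pi]$, where $0<a<\pi$. With $\omega_s=2\pi s/m$, the estimator is the untapered integrated periodogram
$$\hat F_m(\lambda)=\frac{2\pi}{m}\sum_{0<\omega_s\le\lambda}I_m(\omega_s),\qquad I_m(\omega)=\frac1{2\pi m}\Big|\sum_{t=1}^mX_te^{-\mathrm i\omega t}\Big|^2 .$$

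**Theorem 5.1.** *For this series and estimator,*
$$E\Delta(\hat J,J_n)\preceq(b/n)^{1/2}+(h/n)^{1/3}+b^{-1/2}$$
*and*
$$E\Delta(\hat J,J_n)\ge\kappa(h/n)^{1/3}-C\{(b/n)^{1/2}+Lb^{-1/2}\}.$$
*In particular, for $b=\lfloor n^{1/2}\rfloor$ and large $n$, the expected error is $\preceq n^{-1/4}$ if $h=1$ and $\approx n^{-1/6}$ if $h=b$.*

**Proof.** We verify the hypotheses of Theorem 3.1. The series is geometrically $\beta$-mixing (Mokkadem, 1988). Let $Z=W\circ G$, where $W$ is a Brownian motion and $G(\lambda)=2\pi\int_0^\lambda f^2$. Since $f$ is smooth and positive, Condition G holds with $r=2$. Condition P follows as in Step 2 above, from the two Brownian bridges on either side of an interior point.

*Assumption B.* Write $m\hat F_m(\lambda)=X^*\Pi_mX$, where $X=(X_1,\dots,X_m)'$. The orthogonal projection $\Pi_m=\Pi_m(\lambda)$ has entries $p(j-k)$, with
$$p(u)=m^{-1}\sum_{0<\omega_s\le\lambda}e^{\mathrm iu\omega_s}.$$
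Let $K_m$ have entries $p_0(j-k)$, where $p_0(u)=(2\pi)^{-1}\int_0^\lambda e^{\mathrm iu\omega}d\omega$. Summing the geometric series gives $|p(u)-p_0(u)|\le C/m$ for $|u|\le m/2$, and $|p(u)|\le C/(m-|u|)$ for $m/2<|u|<m$. Also $|p_0(u)|\le C/|u|$. Hence $\|\Pi_m-K_m\|_{HS}^2\le C\log(em)$. The off-diagonal blocks of $K_t$, cut at $s$, have squared Hilbert–Schmidt norm at most $CL$.

The difference $S(0,t)-S(0,s)-S(s,t)$ is the quadratic form with matrix $D=\Pi_t-\Pi_s\oplus\Pi_{t-s}$, and we have just shown that $\|D\|_{HS}^2\le CL$. Its mean is $O(1)$, because $EI_m=f+O(1/m)$ implies $mE\hat F_m=mF+O(1)$. The covariance matrix of the sample has bounded operator norm, so the centered form has exponential tails on the scale $\|D\|_{HS}$. As $\lambda$ varies, $D$ takes at most $n+1$ values. A union bound gives Assumption B with the bound $CL^{3/2}$, since $S(0,1)=-F$.

*Assumption A.* Let $m\ge2$. Write $X_t=\sum_{j\ge0}a_j\zeta_{t-j}$, with independent standard normal $\zeta_t$ and geometrically decreasing $a_j$. Define $\tilde X_t$ in the same way, with the index $t-j$ reduced modulo $m$ to $\{1,\dots,m\}$. The standard deviation of $X_t-\tilde X_t$ is at most $Ce^{-\kappa t}$. The coordinates of $\Pi_mX$ and $\Pi_m\tilde X$ are Gaussian with bounded variances. So, outside an event of probability $C/m$ and for all $\lambda$,
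$$|X^*\Pi_mX-\tilde X^*\Pi_m\tilde X|\le|X-\tilde X|_1\big(|\Pi_mX|_\infty+|\Pi_m\tilde X|_\infty\big)\le C\log m .$$

For $0<\omega_s<\pi$, the periodogram of $\tilde X$ equals $f(\omega_s)\eta_s$, with independent unit exponentials $\eta_s$. A possible ordinate at $\pi$ is $O(\log m)$ outside an event of probability $C/m$. Apply KMT to the $\eta_s-1$ and sum by parts, using the bounded variation of $f$. Outside an event of probability $C/m$, the root $U_m$ is then within $Cm^{-1/2}\log m$ of $W\circ G_m$, where
$$G_m(\lambda)=\frac{4\pi^2}{m}\sum_{0<\omega_s\le\lambda}f(\omega_s)^2=G(\lambda)+O(1/m).$$
The Brownian modulus of continuity now gives Assumption A with $e_m=Cm^{-1/2}\log(em)$, and Theorem 3.1 applies. $\square$
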